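\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\pow}{\mathsf{power}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Sparse Multiple Testing Over Networks:\\ The Communication Cost of Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a network must communicate to discover rare signals under false discovery rate (FDR) control, when the signals share an unknown distribution and are fewer than the nodes. The cost is governed by the strongest evidence that the signals at a single node provide. We prove a finite-sample lower bound that holds for every family of alternatives and every interactive protocol. For families with simple rejection regions and concentrated likelihood ratios, we match it by a screen-and-vote procedure with finite-sample FDR control. This gives an explicit communication exponent with an all-or-nothing transition: above it the power tends to one, and below it no protocol beats a coin toss. For $m$ hypotheses with power-law noise of tail index $a$, signal fraction $m^{-\beta}$ and shift $m^r$, polylogarithmic communication suffices if and only if $r\ge\beta/(a+1-1/k)$, where $k$ is the largest number of signals at one node. This boundary descends in steps from that of the Benjamini--Hochberg procedure to that of the centralized oracle. For Gaussian vectors of superlogarithmic dimension with an unknown signal direction, the exponent is $\beta$.
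\end{abstract}

\begin{IEEEkeywords}
Distributed multiple testing, FDR control, sparse mixtures, communication lower bounds, heavy tails, asymptotic optimality.
\end{IEEEkeywords}

\section{Introduction}

The false discovery rate (FDR) and the Benjamini--Hochberg (BH) procedure~\cite{bh} are the standard tools for testing many hypotheses at once. BH rejects the p-values below a threshold. The most powerful rejection region, however, is a level set of a likelihood ratio~\cite{caisun} and need not have this form. With heavy-tailed noise it is an interval away from zero~\cite{chi,scan}. With vector-valued statistics it depends on the direction of the signal~\cite{bonus}. In such problems the region has to be learned from the data.

When the $m$ hypotheses are divided among $N$ nodes, learning costs communication. Distributed versions of BH exist for broadcast networks~\cite{ermis,ray}, for general graphs~\cite{qute}, and with $O(\log m)$ bits per node~\cite{saf}. Pournaderi and Xiang~\cite{px} asked for more, namely the power of the optimal region. Their greedy aggregation method approaches it for a fixed number of nodes with fixed distributions. Pournaderi~\cite{p26} recently gave variants with finite-sample FDR control that use $O((N+\sqrt m)\log m)$ bits. These are achievability results. Moreover, in the regime of~\cite{px} each node sees enough signals to estimate its own density. The communication analyses in~\cite{su,amiraz} concern a different model, in which all machines observe the same hypotheses.

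In this work, we consider networks in which the signals are \emph{fewer than the nodes}. The pooled data reveal the optimal region, but a typical node holds no signal at all. We ask how many bits it takes to recover the pooled performance. The answer has a simple form. Suppose a fraction $\eps$ of the hypotheses are signals, with likelihood ratio $f_\theta$ for an unknown $\theta$. To $j$ signals $x_1,\dots,x_j$ that share a node, assign the \emph{local evidence}
\[
\eps^j\,\E_\theta\big[f_\theta(x_1)\cdots f_\theta(x_j)\big].
\]
This is essentially the odds that all $j$ are signals rather than all nulls, judged from their values alone. Under the conditions of Section~\ref{sec:opt}, \emph{the number of bits needed for discovery is the reciprocal of the largest local evidence in the network}, up to factors $m^{o(1)}$.

We make four contributions. First, we prove the lower bound in finite samples, with no assumption on the family of alternatives or the number of rounds (Theorem~\ref{thm:conv}). Second, we give a procedure that controls the FDR in finite samples (Theorem~\ref{thm:fdr}) and meets the bound, which determines the optimal communication exponent (Theorem~\ref{thm:main}). Third, we find the cost up to logarithmic factors for power-law noise, including the Cauchy noise simulated in~\cite{px}. Here the procedure needs no knowledge of the model (Theorem~\ref{thm:tail}). One consequence is that with fewer than $\sqrt N$ signals, no protocol of subpolynomial cost improves on the discovery boundary of BH. Fourth, for Gaussian vectors with an unknown signal direction, we show that forwarding randomly chosen observations has the optimal exponent (Theorem~\ref{thm:gauss}).

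The closest lower bounds come from distributed estimation and streaming~\cite{shamir,bgmnw,lovett,garg}. The distributed data processing inequalities of~\cite{bgmnw,garg} assume a bounded likelihood ratio for the input of a machine. Polynomial bounds then follow by a direct sum over disjoint coordinates or blocks. Our alternatives may overlap arbitrarily, and our bound draws its strength from the rarity of the signals. Like~\cite{bgmnw}, we reduce to a single node by an inequality of Jayram~\cite{jayram}. The new step is the single-node bound. It combines a ghost sample, as in~\cite{sz}, with the argument behind Shearer's inequality~\cite{shearer} and a moment expansion of the kind used for subgraph counts~\cite{jor}.

Section~\ref{sec:back} sets up the problem. Section~\ref{sec:conv} states the converse, and Section~\ref{sec:alg} presents the procedure. Section~\ref{sec:opt} proves optimality and treats the two models. The appendices contain the proof of the converse.

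\section{Background}\label{sec:back}

\subsection{Multiple Testing and False Discovery Rate Control}

Among $m\ge2$ hypotheses, let $m_1$ be the number of non-nulls, which we also call signals. If a procedure makes $R$ rejections, of which $V$ are false, then
\[
\FDR=\E\Big[\frac{V}{R\vee1}\Big],\qquad \pow=\E\Big[\frac{R-V}{m_1\vee1}\Big].
\]
Rejecting everything with probability $\alpha$ gives $\FDR\le\alpha$ and, when signals are present, power $\alpha$. A procedure with $\pow\le\FDR+o(1)$ is therefore no better than a coin toss. Throughout, the level $\alpha\in(0,1)$ is fixed and $L:=\lceil\ln m\rceil$.

\subsection{Sparse Networks: Problem Setting}

There is a center node and $N$ local nodes. Node $i$ holds $n_i\ge1$ statistics in a standard Borel space $\Xc$, and $\sum_in_i=m$. Null statistics have a known law $U$, which for p-values is uniform on $[0,1]$. A parameter $\theta$ is drawn from a prior $\pi$. Given $\theta$, the hypotheses are independent. Each one at node $i$ is a signal with probability $\eps_i\in(0,1)$, in which case its statistic has law $F_\theta$, with density $f_\theta$ relative to $U$. Thus node $i$ samples from
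\[
G_i=(1-\eps_i)U+\eps_iF_\theta .
\]
This is the common-alternative model of~\cite[Assumption~1]{px}, except that every ingredient may depend on $m$. Unless $\theta$ is fixed explicitly, FDR and power are averaged over $\pi$. A lower bound for one prior is thus also a minimax lower bound.

The asymptotic results use the usual sparse calibration~\cite{dj}, with a growing network.

\begin{assumption}\label{as:scale}
Uniformly in $i$, we have $N\asymp m^\gamma$, $n_i\asymp m^{1-\gamma}$ and $\eps_i\asymp m^{-\beta}$. Here $\beta,\gamma\in(0,1)$, $\beta+\gamma>1$, and $\gamma/(\beta+\gamma-1)$ is not an integer.
\end{assumption}

The condition $\beta+\gamma>1$ says that the signals are fewer than the nodes. Remark~\ref{rem:dense} treats $\beta+\gamma<1$. Define
\begin{equation}\label{eq:k}
k:=\Big\lfloor\frac{\gamma}{\beta+\gamma-1}\Big\rfloor\ge1 .
\end{equation}
The sum $\sum_i(n_i\eps_i)^j\asymp m^{\gamma-j(\beta+\gamma-1)}$ grows polynomially for $j\le k$ and tends to zero for $j=k+1$. Hence, with probability tending to one, $k$ is the largest number of signals at one node.

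\subsection{Protocols}

All parties share a random seed that is independent of the data. The nodes may send messages in any number of rounds, and every message is visible to everyone. A message, or the decision to stay silent, depends on the sender's data, the seed and the earlier messages. The \emph{transcript} $\Pi$ records all messages, with their senders and timing. Finally, each node rejects some of its own hypotheses, using its data, the seed and $\Pi$. The protocol may depend on the whole model except the value of $\theta$.

A protocol has \emph{cost} $B$ if at most $2^B$ transcripts are possible for each seed. This covers every protocol that exchanges at most $B$ bits in the usual sense, since private randomness can be included in the seed. It also allows nodes to stay silent without being charged a bit each. The converse uses just one structural property: for a fixed seed, the data sets that produce a given transcript form a product set across the nodes.

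\section{A Converse Based on Local Evidence}\label{sec:conv}

The joint density of $j$ signals relative to $U^j$ is
\[
M_j(x_1,\dots,x_j):=\int f_\theta(x_1)\cdots f_\theta(x_j)\,\pi(d\theta).
\]
Fix an integer $K\ge1$ and a number $q>0$. Call node $i$ \emph{ordinary} if it holds at most $K$ signals and every nonempty subset of them, with values $x_1,\dots,x_j$, satisfies
\[
\eps_i^{\,j}M_j(x_1,\dots,x_j)\le q .
\]
Let $\Delta$ be the expected number of nodes that are not ordinary.

\begin{theorem}\label{thm:conv}
For every model of Section~\ref{sec:back}, every $K$ and $q$, and every protocol of cost $B$,
\begin{equation}\label{eq:conv}
\pow\le\Pb(R>0)\le\FDR+\max_i\eps_i+\sqrt{8\Delta+44\,(2KL)^{K-1}\,q\,(B+3L)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Assumption~\ref{as:scale} is not needed here. The proof shows that a transcript much shorter than $1/q$ is nearly independent of the positions and values of all the signals. The idea is to pair each statistic with a null copy and to hide, by a random bit, which of the two is real. Removing the signals from a node then amounts to flipping at most $K$ hidden bits. A short transcript carries little total information about the hidden bits, and weak local evidence prevents the node from spending that information on the right ones.

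\begin{remark}
Let $F_\theta$ be uniform on $[\theta,\theta+m^{-0.9}]$ with $\theta\sim\mathsf{Unif}[0,1/2]$, and take $\beta=0.8$ and $\gamma=0.5$. Rejecting this single interval of p-values has power tending to one and FDR tending to zero. But $k=1$ and $M_1\le2$, so by~\eqref{eq:conv} every protocol of cost $o(m^{0.8})$ is no better than a coin toss. No method with the $O((N+\sqrt m)\log m)$ budget of~\cite{px,p26} can therefore match the optimal region in all sparse networks.
\end{remark}

\section{A Communication-Efficient Algorithm}\label{sec:alg}

\subsection{Screen-and-Vote Procedure}

The procedure has three inputs besides $\alpha$. The first is a finite class $\Ac$ of candidate rejection regions, with $\varnothing\in\Ac$. The second is a finite family $\Tc$ of \emph{screens}, where a screen of order $j$ is a subset of $\Xc^j$. The third is a cap $b$ on the number of reports. The atoms of the partition generated by $\Ac$ are called \emph{cells}, and $\chi$ is the number of bits needed to name one.

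Split the nodes into two halves, and let $\Dc:=\{2^{-t}:t=0,1,\dots,L^2\}$. A \emph{run} is specified by a choice of one half as the pilot half, a screen $T\in\Tc$ of some order $j$, a sampling rate $p\in\Dc$ and a size $v\in\Dc$. There are $J:=2|\Tc||\Dc|^2$ runs, each with three steps.

\begin{itemize}
\item[(1)] \textbf{Screen}: Each pilot node lists the $j$-subsets of its statistics that lie in $T$ when written in index order. It keeps each one independently with probability $p$, and reports the kept tuples by naming their cells. The center stops the reporting after $b$ reports.
\item[(2)] \textbf{Vote}: A node votes for $A\in\Ac$ if it reported a tuple with all coordinates in $A$. Among the regions with $U(A)\le v$, the center broadcasts one with the most votes, denoted by $\widehat A$.
\item[(3)] \textbf{Certify}: In the other half, each statistic in $\widehat A$ \emph{fires} independently with probability $\rho:=\min\{1,\alpha/(Jmv)\}$. Only the first firing is announced. If there is one, all hypotheses of that half with statistics in $\widehat A$ are rejected.
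\end{itemize}

A hypothesis is rejected if some run rejects it. Counting senders' addresses, and each broadcast once, the cost is
\begin{equation}\label{eq:cost}
B=O\big(J\,[\,b\,(j_{\max}\chi+L)+\ln|\Ac|\,]\big),
\end{equation}
where $j_{\max}$ is the largest order of a screen. Charging for silence would add $O(NJ)$ bits.

Step (2) is a form of minimum-volume set estimation~\cite{scott}. Exchanging the roles of two folds is standard~\cite{ihw,p26}. Step (3) is in the spirit of the randomized procedures of~\cite{xu}.

\subsection{Finite-Sample FDR Control}

\begin{theorem}\label{thm:fdr}
Fix the set of true nulls. Suppose that each null statistic has law $U$ and that the data of the two halves are independent. Then $\FDR\le\alpha$ for all $m$, $\Ac$, $\Tc$ and $b$. The non-null laws and the dependence within each half are arbitrary.
\end{theorem}
\begin{proof}
In run $t$, let $R_t$ count the statistics of the non-pilot half that lie in $\widehat A$, and let $V_t$ count the nulls among them. Let $\Phi_t$ indicate a firing. We have $V\le\sum_t\Phi_tV_t$, and $R\ge R_t$ whenever $\Phi_t=1$. Given the data and $\widehat A$, a firing has probability at most $\rho_tR_t$. Since $\widehat A$ is independent of the non-pilot half, $\E V_t\le mv_t$. Hence
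\[
\FDR\le\sum_{t=1}^J\E\Big[\frac{\Phi_tV_t}{R_t\vee1}\Big]\le\sum_{t=1}^J\rho_t\,\E V_t\le\sum_{t=1}^J\rho_t\,mv_t\le\alpha .\qedhere
\]
\end{proof}

Conditioning on the labels shows that $\FDR\le\alpha$ for every $\theta$ in the model of Section~\ref{sec:back}.

\subsection{Asymptotic Performance}

\begin{propo}\label{pr:power}
Let Assumption~\ref{as:scale} hold, with $J$ and $\ln|\Ac|$ at most $m^{o(1)}$. Fix $j\le k$, $\zeta>0$ and a sequence of alternatives $F=F_{\theta_m}$. Suppose that some $A^*\in\Ac$ and some $T\in\Tc$ of order $j$ satisfy
\[
F(A^*)\to1,\qquad U(A^*)\le m^{-\beta-\zeta},\qquad F^j(T)\to1 .
\]
Put $\kappa:=\max_iG_i^j(T)/\eps_i^{\,j}$. If $b/(\kappa\ln|\Ac|)\to\infty$, then $\pow\to1$.
\end{propo}
\begin{proof}
Fix a pilot half and let $W:=\sum_i\binom{n_i}{j}\eps_i^{\,j}$, summed over that half. Since $j\le k$, we have $W/\ln|\Ac|\to\infty$. Also $W\le m$ for large $m$. We can thus choose $p\in\Dc$ with $pW$ within a factor of two of $\min\{W,(b\ln|\Ac|/\kappa)^{1/2}\}$. Then
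\begin{equation}\label{eq:p}
pW/\ln|\Ac|\to\infty,\qquad pW\kappa=o(b).
\end{equation}
Choose $v\in\Dc$ with $m^{-\beta-\zeta}\le v<2m^{-\beta-\zeta}$, and consider the run $(T,p,v)$. The expected number of kept tuples is at most $pW\kappa$. The cap is therefore reached with probability $o(1)$, and we may analyze the vote without it.

The number $Z(A)$ of votes for $A$ is then a sum of independent indicators. Let $\delta:=v/\min_i\eps_i$, which tends to zero. If $U(A)\le v$, then $G_i(A)\le\eps_i(F(A)+\delta)$, and a union bound over tuples gives
\[
\E Z(A)\le pW\,(F(A)+\delta)^j .
\]
A node votes for $A^*$ if it has exactly $j$ signals and they form a kept tuple in $T\cap(A^*)^j$. Since $(1-\eps_i)^{n_i}\to1$ uniformly,
\[
\E Z(A^*)\ge(1-o(1))\,pW .
\]
All these means are at most $2pW$ for large $m$. For fixed $t\in(0,1)$, Bernstein's inequality gives
\[
\Pb\Big(\max_{A:\,U(A)\le v}|Z(A)-\E Z(A)|>t\,pW\Big)\le2|\Ac|\,e^{-t^2pW/5},
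\]
which tends to zero by~\eqref{eq:p}. As $Z(\widehat A)\ge Z(A^*)$, it follows that $F(\widehat A)\to1$ in probability.

With probability tending to one, the other half holds $\asymp m^{1-\beta}$ signals. They are independent of $\widehat A$, so a fraction $1-o_p(1)$ of them lie in $\widehat A$. Moreover,
\[
\rho\,m^{1-\beta}\ge\min\{m^{1-\beta},\ \alpha m^\zeta/(2J)\}\to\infty,
\]
so one of them fires with probability tending to one. Apply this argument to both halves.
\end{proof}

\section{Optimality: The Communication Exponent}\label{sec:opt}

\subsection{General Alternatives}

We need two conditions. The first says that an oracle who knows $\theta$ succeeds with a region from a class of moderate size.

\begin{assumption}\label{as:region}
There are $\zeta>0$, a finite class $\Ac$ with $\ln|\Ac|$ and $\chi$ at most $m^{o(1)}$, and regions $A_\theta\in\Ac$, such that $U(A_\theta)\le m^{-\beta-\zeta}$ and $\E_\theta F_\theta(A_\theta)\to1$.
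\end{assumption}

The second says that the likelihood ratio of $j$ signals has a definite polynomial order.

\begin{assumption}\label{as:conc}
For each $j\le k$ there is a constant $e_j$ with the following property. When $M_j$ is evaluated at $j$ independent draws from $F_\theta$, with $\theta\sim\pi$, then for all $\eta,C>0$,
\[
\Pb(M_j<m^{e_j-\eta})\to0,\qquad \Pb(M_j>m^{e_j+\eta})=O(m^{-C}).
\]
\end{assumption}

The local evidence of $j$ signals is then $m^{e_j-j\beta+o(1)}$, and the network contains such groups exactly for $j\le k$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:scale}--\ref{as:conc}, define
\begin{equation}\label{eq:c}
c:=\min_{1\le j\le k}\,(j\beta-e_j)_+ .
\end{equation}
\begin{itemize}
\item[(i)] If $0<\eta<c$, every protocol of cost $m^{c-\eta}$ has $\pow\le\FDR+o(1)$.
\item[(ii)] For every $\eta>0$, screen-and-vote achieves $\FDR\le\alpha$ and $\pow\to1$ at cost $O(m^{c+\eta})$.
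\end{itemize}
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{thm:conv} with $K=k$ and $q=m^{-c+\eta/2}$. For large $m$ and all $j\le k$, we have $\eps_i^{\,j}m^{e_j+\eta/4}\le q$. Therefore
\[
\Delta\le\sum_i(n_i\eps_i)^{k+1}+\sum_i\sum_{j=1}^k(n_i\eps_i)^j\,\Pb(M_j>m^{e_j+\eta/4})\to0 .
\]
The other term under the root in~\eqref{eq:conv} is at most $m^{-\eta/2+o(1)}$.

(ii) Let $j$ be the smallest index that attains~\eqref{eq:c}, so that $e_t<t\beta$ for $1\le t<j$. Put $\delta=\eta/5$ and use the single screen $T=\{M_j\ge m^{e_j-\delta}\}$. Assumption~\ref{as:conc} gives $\E_\theta F_\theta^j(T)\to1$, and Markov's inequality gives $U^j(T)\le m^{\delta-e_j}$. Since $T$ is symmetric, expanding $G_i^j$ shows that, for a constant $C'$,
\begin{equation}\label{eq:kappa}
\kappa\le C'\sum_{t=0}^jm^{(j-t)\beta}\,(F_\theta^t\times U^{j-t})(T).
\end{equation}
The term $t=0$ of the sum is at most $m^{c+\delta}$, and the term $t=j$ is at most one. For $1\le t<j$ and any $C$,
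\[
\E_\theta(F_\theta^t\times U^{j-t})(T)=\int_TM_t(x_1,\dots,x_t)\,dU^j\le m^{e_t+\delta}\,U^j(T)+O(m^{-C}).
\]
Using $e_t<t\beta$ in~\eqref{eq:kappa}, we obtain $\E_\theta\kappa=O(m^{c+2\delta})$.

By Markov's inequality, there are sets $\Theta_m$ with $\pi(\Theta_m)\to1$ on which $\kappa\le m^{c+3\delta}$, and on which $F_\theta^j(T)$ and $F_\theta(A_\theta)$ tend to one uniformly. With $b=\lceil m^{c+4\delta}\rceil$, Proposition~\ref{pr:power} applies to every sequence $\theta_m\in\Theta_m$. Hence the average power tends to one. The cost~\eqref{eq:cost} is at most $m^{c+4\delta+o(1)}$, and Theorem~\ref{thm:fdr} gives the FDR bound.
\end{proof}

Each run makes only two passes over the nodes, so further interaction cannot improve the exponent. If every node is required to speak, the optimal average cost per node has exponent $(c-\gamma)_+$.

\begin{remark}\label{rem:dense}
Suppose instead that $\beta+\gamma<1$, so that the signals outnumber the nodes, and let Assumption~\ref{as:region} hold. Replace Steps (1) and (2) by letting one pilot node announce the region with $U(A)\le v$ that contains most of its own statistics. Its counts have means $n_i\eps_i(F(A)+o(1))$, and $n_i\eps_i/\ln|\Ac|\to\infty$. The proofs of Theorem~\ref{thm:fdr} and Proposition~\ref{pr:power}, with $n_i\eps_i$ in place of $pW$, give $\FDR\le\alpha$ and $\pow\to1$. The cost is $O(L^4(L+\ln|\Ac|))$, so the exponent is zero.
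\end{remark}

\subsection{Heavy-Tailed Location Models}

Let the noise have density $\psi(x)\asymp(1+|x|)^{-a-1}$ on $\mathbb R$, where $a>0$. Examples are Student's $t$ with $a$ degrees of freedom and the Cauchy law ($a=1$). Signals are shifted by $\theta\sim\mathsf{Unif}[\mu,2\mu]$, where $\mu=m^r$ and $r>0$. The nodes hold the one-sided p-values $\bar\Psi(x)$, where $\bar\Psi$ is the survival function of the noise.

Let $\Ac$ consist of $\varnothing$ and the closed subintervals of $[0,1]$ with endpoints in $2^{-L^2}\mathbb Z$. Let $\Tc$ consist of the screens
\[
T_{j,u,w}:=\big\{(P_1,\dots,P_j)\in[0,u]^j:\ \max_tP_t-\min_tP_t\le w\big\},\qquad j\le L,\quad u,w\in\Dc .
\]
In words, the nodes report a random sample of their tight clusters of small p-values. We call this the \emph{interval version} of screen-and-vote. It does not depend on $\psi$, $\beta$, $r$ or $k$, and by~\eqref{eq:cost} its cost is $O(bL^{12})$.

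\begin{theorem}\label{thm:tail}
Under Assumption~\ref{as:scale}, put
\[
c:=\big(r-k\,[(a+1)r-\beta]\big)_+ .
\]
\begin{itemize}
\item[(i)] If $r<\beta/(a+1)$, every procedure has $\pow\le\FDR+o(1)$, even with pooled data and known $\theta$.
\item[(ii)] If $r\ge\beta/(a+1)$ and $c>0$, every protocol of cost $o(m^c/L^{k-1})$ has $\pow\le\FDR+o(1)$.
\item[(iii)] If $r>\beta/(a+1)$, the interval version with any $b\ge m^cL^{k+2}$ has $\FDR\le\alpha$ and $\pow\to1$, uniformly in $\theta\in[\mu,2\mu]$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\bar\Psi$ is one-to-one, likelihood ratios can be computed on the original scale. From $1+|x|\le1+|x-\theta|+2\mu$ we get
\[
f_\theta(x)=\frac{\psi(x-\theta)}{\psi(x)}\le C\Big(1+\frac{\mu^{a+1}}{(1+|x-\theta|)^{a+1}}\Big).
\]
Thus $f_\theta=O(\mu^{a+1})$, and averaging over $\theta$ gives $M_1=O(\mu^a)$. Bounding all factors but one by their supremum, we find that
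\begin{equation}\label{eq:Mj}
\sup M_j=O\big(\mu^{(a+1)j-1}\big).
\end{equation}

(i) Given $\theta$ and the data, each hypothesis is a signal with probability $O(m^{-\beta}\mu^{a+1})=o(1)$, uniformly. Hence $\Pb(R>0)-\FDR=\E[(R-V)/(R\vee1)]=o(1)$, and $\pow\le\Pb(R>0)$.

(ii) Now $m^{-\beta}\mu^{a+1}\ge1$. By~\eqref{eq:Mj}, $\eps_i^{\,j}M_j=O((m^{-\beta}\mu^{a+1})^k/\mu)=O(m^{-c})$ for all $j\le k$. Apply Theorem~\ref{thm:conv} with $K=k$ and $q$ a large constant multiple of $m^{-c}$. Then $\Delta\le\sum_i(n_i\eps_i)^{k+1}\to0$.

(iii) The interval $I=[\bar\Psi(\theta+L),\bar\Psi(\theta-L)]$ satisfies $F_\theta(I)\to1$. It lies in $[0,u]$ and has length at most $w$, for some $u,w\in\Dc$ with $u\asymp\mu^{-a}$ and $w\asymp L\mu^{-a-1}$. Let $A^*$ be $I$ rounded outward to the grid. Since $(a+1)r>\beta$, we have $U(A^*)\le m^{-\beta-\zeta}$ for some $\zeta>0$ and all large $m$.

Take $T=T_{k,u,w}$. Then $F_\theta^k(T)\ge F_\theta(I)^k\to1$ and $U^k(T)\le u(2w)^{k-1}$. A tuple with $t\ge1$ signals lies in $T$ only if each of its nulls is within $w$ of its first signal. This has probability at most $(2w)^{k-t}$, and $2w\le\eps_i$ for large $m$. Consequently
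\[
\kappa\le2^k+\max_i\frac{u(2w)^{k-1}}{\eps_i^{\,k}}=O(m^cL^{k-1}).
\]
As $\ln|\Ac|=O(L^2)$, Proposition~\ref{pr:power} applies to every sequence $\theta_m\in[\mu,2\mu]$. Theorem~\ref{thm:fdr} gives the FDR bound.
\end{proof}

Solving $c=0$ gives the discovery boundary for communication-efficient methods.

\begin{corollary}\label{cor:stair}
In the setting of Theorem~\ref{thm:tail}, $\FDR\le\alpha$ and $\pow\to1$ can be achieved at polylogarithmic cost if and only if
\[
r\ \ge\ \frac{\beta}{a+1-1/k}.
\]
Below this boundary, every protocol of cost $m^{o(1)}$ has $\pow\le\FDR+o(1)$.
\end{corollary}

For $r>\beta/a$, pooled BH already has power tending to one. Indeed, almost all of the $\asymp m^{1-\beta}$ signals then have p-values below $u\asymp m^{-ar}$, and their number exceeds $mu/\alpha$. The boundary in Corollary~\ref{cor:stair} equals $\beta/a$ when $k=1$, that is, when there are fewer than $\sqrt N$ signals. In that case, any improvement on the BH boundary costs polynomially many bits. The boundary drops each time the number of signals passes one of the birthday thresholds $N^{1/2},N^{2/3},N^{3/4},\dots$. For Cauchy noise it takes the following values, the last of which comes from Remark~\ref{rem:dense}.

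\begin{center}
\begin{tabular}{c|c|c|c|c|c}
number of signals & below $N^{1/2}$ & $N^{1/2}$ to $N^{2/3}$ & $N^{2/3}$ to $N^{3/4}$ & $\cdots$ & above $N$\\ \hline
boundary for $r$ & $\beta$ (BH) & $2\beta/3$ & $3\beta/5$ & $\cdots$ & $\beta/2$ (oracle)
\end{tabular}
\end{center}

For pooled data, the advantage of intervals over thresholds under power laws is due to~\cite{scan,acy}. Theorem~\ref{thm:tail} gives its price in a network.

\subsection{Gaussian Signals in an Unknown Direction}

The cost can also be high under light tails. Let $U=\mathcal N(0,I_d)$ and $F_\theta=\mathcal N(\theta,I_d)$, with $\theta$ uniform on the sphere of radius $\sqrt{2r\ln m}$.

\begin{theorem}\label{thm:gauss}
Let Assumption~\ref{as:scale} hold, with $d/\ln m\to\infty$ and $d=m^{o(1)}$. For every fixed $r>\beta$, the conclusions of Theorem~\ref{thm:main} hold with $c=\beta$. Part (ii) is attained by the screen $T=\Xc$, that is, by forwarding randomly chosen observations.
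\end{theorem}
\begin{proof}
Fix $r'\in(\beta,r)$ and $\delta>0$ with $(1-\delta)\sqrt r>\sqrt{r'}$. Let $\Ac$ consist of $\varnothing$ and the half-spaces $\{x:\langle x,y\rangle\ge\sqrt{2r'\ln m}\}$, where $y$ ranges over a $\delta$-net of the unit sphere of size $e^{O(d)}$. Each half-space has null probability at most $m^{-r'}$. The one with $y$ closest to $\theta/\|\theta\|$ has $F_\theta$-probability tending to one. By the Sauer--Shelah lemma there are at most $(|\Ac|+1)^{d+1}$ cells, so $\chi=O(d^2)$. This verifies Assumption~\ref{as:region}.

We verify Assumption~\ref{as:conc} with $e_j=0$. The signals have density $M_j$, so $\Pb(M_j<m^{-\eta})\le m^{-\eta}$. For a fixed integer $t\ge1$, let $\theta_0,\dots,\theta_t$ be independent draws from $\pi$, and put $s=j\binom{t+1}{2}$. Then
\[
\E M_j^t=\int M_j^{t+1}\,dU^j=\E\exp\Big(j\sum_{l<l'}\langle\theta_l,\theta_{l'}\rangle\Big)\le\E e^{s\langle\theta_0,\theta_1\rangle}\le\exp\Big(\frac{(2rs\ln m)^2}{2d}\Big)=m^{o(1)} .
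\]
The first inequality is H\"older's. The second holds because a coordinate of a uniform unit vector is sub-Gaussian with variance parameter $1/d$. Hence $\Pb(M_j>m^\eta)\le m^{-t\eta+o(1)}$ for every $t$, and~\eqref{eq:c} gives $c=\beta$.

Finally, the screen $T=\Xc$ has $\kappa\asymp m^\beta$, so Proposition~\ref{pr:power} gives the last claim.
\end{proof}

By Remark~\ref{rem:dense}, the exponent in this model falls from $\beta$ directly to zero when the signals come to outnumber the nodes.

\section{Conclusion}

We have determined the communication exponent of FDR-controlled discovery in networks with rare signals and a common unknown alternative. It is set by the evidence available at a single node, and it is attained by sampling small clusters of observations and taking a vote. The converse holds for all alternatives, while the matching procedure is proved optimal under Assumptions~\ref{as:region} and~\ref{as:conc} and in the two models above. We have not treated networks exactly at a birthday threshold or with $\beta+\gamma=1$, nor achievability when the oracle's limiting power is below one. We have also not optimized logarithmic factors, or the computation needed for the vote in high dimensions.

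\appendices

\section{Technical Lemmas}

Write $h^2(P,P')=\frac12\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$, and measure information in nats. We use the standard facts that $h$ is a metric, that $h^2$ is jointly convex and at most one, that $2h^2\le\mathrm{KL}$, and that the total variation distance is at most $\sqrt2\,h$. The first lemma is due to Jayram~\cite{jayram}. We include its short proof.

\begin{lemma}\label{lem:jay}
Let a transcript take finitely many values, each on a product set. Give each node $i$ two input laws $\nu_i$ and $\nu_i'$. For a set $A$ of nodes, let $P_A$ be the law of the transcript under independent inputs, with law $\nu_i'$ for $i\in A$ and $\nu_i$ otherwise. Then
\[
h^2(P_{\{1,\dots,N\}},P_\varnothing)\le4\sum_ih^2(P_{\{i\}},P_\varnothing).
\]
\end{lemma}
\begin{proof}
Put $\phi(A)=h^2(P_A,P_\varnothing)$. For disjoint $A$ and $A'$, the product structure gives $P_A(z)P_{A'}(z)=P_{A\cup A'}(z)P_\varnothing(z)$. Hence $h^2(P_A,P_{A'})=\phi(A\cup A')$.

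Add idle nodes so that $N$ is a power of two. Consider a partition of the nodes into an even number $n$ of blocks $A_1,\dots,A_n$, and let $y_s=(\sqrt{P_{A_s}}-\sqrt{P_\varnothing})/\sqrt2$. Then
\[
\sum_{s<t}\phi(A_s\cup A_t)=\sum_{s<t}\|y_s-y_t\|^2\le n\sum_s\|y_s\|^2=n\sum_s\phi(A_s).
\]
A uniformly random perfect matching of the blocks contains each pair with probability $1/(n-1)$. Merging along some matching therefore multiplies $\sum_s\phi(A_s)$ by at most $n/(n-1)$. Start from singletons and repeat. The total factor is less than $\prod_{t\ge1}(1-2^{-t})^{-1}<4$.
\end{proof}

Now fix a node, and write $n=n_i$ and $\eps=\eps_i$. Let $S\subseteq\{1,\dots,n\}$ be its set of signals and $X$ its data. The pair $(S,X)$ has density
\[
g(S,x):=(1-\eps)^{n-|S|}\,\eps^{|S|}\,M_{|S|}(x_S)
\]
relative to counting measure times $U^n$, where $M_0=1$. Let $\ind_{\rm ord}(S,x)$ indicate that the node is ordinary. Both $g$ and $\ind_{\rm ord}$ depend on $x$ only through $x_S$. Define
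\[
d_l(x):=\sum_{S\ni l}g(S,x)\,\ind_{\rm ord}(S,x),\qquad D:=e\,q\,(KL)^{K-1}.
\]

\begin{lemma}\label{lem:deg}
If $X\sim U^n$, then $\E[d_l(X)\,\ind\{d_l(X)>D\}]\le D/m$ for every $l$.
\end{lemma}
\begin{proof}
Let $\Omega$ be a set of indices that contains $l$. Split each $S\ni l$ into $O=S\cap\Omega$ and $S'=S\setminus\Omega$. If $\ind_{\rm ord}(S,X)=1$, then $|O|\le K$ and $\eps^{|O|}M_{|O|}(X_O)\le q$, an event determined by $X_\Omega$. By Fubini's theorem, $\E[M_{|S|}(X_S)\mid X_\Omega]=M_{|O|}(X_O)$. Therefore
\begin{equation}\label{eq:cond}
\E[d_l\mid X_\Omega]\le\sum_{\substack{l\in O\subseteq\Omega\\ |O|\le K}}q\sum_{S'\subseteq\Omega^c}\eps^{|S'|}(1-\eps)^{n-|O|-|S'|}\le q\,|\Omega|^{K-1},
\end{equation}
because the inner sum equals $(1-\eps)^{|\Omega|-|O|}\le1$.

For $1\le t\le L$, expand $d_l^{\,t-1}$ as a sum over sets $S_1,\dots,S_{t-1}$ that contain $l$ and have size at most $K$. Each term is a nonnegative function of $X_\Omega$, where $\Omega=\{l\}\cup S_1\cup\dots\cup S_{t-1}$ has at most $KL$ elements. Applying~\eqref{eq:cond} term by term gives $\E d_l^{\,t}\le(D/e)\,\E d_l^{\,t-1}$. Hence
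\[
\E[d_l\,\ind\{d_l>D\}]\le D^{1-L}\,\E d_l^{\,L}\le De^{-L}\le D/m .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

The inequality $\pow\le\Pb(R>0)$ is immediate. We prove the second inequality in four steps.

\emph{Step 1: Reduction to one node.}
Add to the seed a uniformly random ordering of the $m$ hypotheses. Append to the transcript the first rejected hypothesis in this ordering, or a blank if there is none. The appended hypothesis is a signal with probability
\[
\E\Big[\frac{R-V}{R\vee1}\Big]=\Pb(R>0)-\FDR .
\]
It suffices to bound this probability for each value of the seed, which we now fix. The extended transcript, again called $\Pi$, takes at most $(m+1)2^B$ values. Each value occurs on a product set, because the rejections of a node depend only on its data and the original transcript.

Let $\xi_i$ record the positions and values of the signals at node $i$, and let $\xi=(\xi_1,\dots,\xi_N)$. Given $\xi$, all other statistics are i.i.d.\ from $U$, so the nodes are independent. Let $P_\xi$ be the law of $\Pi$ given $\xi$, and $P_0$ its law when all statistics are null. Let $P_{\xi,i}$ be its law when node $i$ has the signals $\xi_i$ and all other statistics are null.

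If $\Pi$ were drawn from $P_0$ independently of $\xi$, the appended hypothesis would be a signal with probability at most $\max_i\eps_i$. By Lemma~\ref{lem:jay}, applied for each $\xi$, and Jensen's inequality, the true probability is at most
\begin{equation}\label{eq:red}
\max_i\eps_i+\sqrt2\,\E h(P_\xi,P_0)\le\max_i\eps_i+\Big(8\sum_i\E h^2(P_{\xi,i},P_0)\Big)^{1/2}.
\end{equation}

\emph{Step 2: The ghost sample.}
Fix a node $i$ and use the notation of Lemma~\ref{lem:deg}. Let $Q_x$ be the law of $\Pi$ when this node holds $x$ and the other nodes hold null data. Independently of $(S,X)$, draw $X'\sim U^n$ and an independent uniform $\tau\in\{0,1\}^n$. Define an $n\times2$ array $Y$ by
\[
Y_{l,\tau_l}=X_l,\qquad Y_{l,1-\tau_l}=X'_l .
\]
For $\sigma\in\{0,1\}^n$, write $Y_\sigma=(Y_{l,\sigma_l})_{l\le n}$. Thus $X=Y_\tau$ and $X'=Y_{1-\tau}$. The triple $(S,Y,\tau)$ has density $g(S,Y_\tau)$ relative to counting measure times $U^{2n}$ times the uniform law. This density does not involve $\tau_{S^c}$. Hence $\tau_{S^c}$ is uniform given $(S,\tau_S,Y)$.

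For a fixed array $y$, consider the experiment in which $\sigma$ is uniform on $\{0,1\}^n$ and $\Pi\sim Q_{y_\sigma}$. Write $I_y$ for mutual information in this experiment, and $Q^y_{S,s}$ for the law of $\Pi$ given $\sigma_S=s$. We have just shown that
\[
\E[Q_X\mid S,\tau_S,Y]=Q^Y_{S,\tau_S},\qquad \E[Q_{X'}\mid S,\tau_S,Y]=Q^Y_{S,1-\tau_S}.
\]
Also $\E[Q_X\mid\xi_i]=P_{\xi,i}$ and $\E[Q_{X'}\mid\xi_i]=P_0$. Since $\xi_i$ is a function of $(S,\tau_S,Y)$, joint convexity gives
\begin{equation}\label{eq:ghost}
\E h^2(P_{\xi,i},P_0)\le\E h^2\big(Q^Y_{S,\tau_S},\,Q^Y_{S,1-\tau_S}\big).
\end{equation}

\emph{Step 3: Information about the hidden bits.}
Fix $y$, a nonempty set $S$ and $s\in\{0,1\}^S$. Let $Q^y$ be the marginal law of $\Pi$ in the experiment above. The information $I_y(\sigma_S;\Pi)$ is the average of $\mathrm{KL}(Q^y_{S,s'}\|Q^y)$ over the $2^{|S|}$ values of $s'$. By the triangle inequality for $h$,
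\begin{equation}\label{eq:two}
h^2(Q^y_{S,s},Q^y_{S,1-s})\le\mathrm{KL}(Q^y_{S,s}\|Q^y)+\mathrm{KL}(Q^y_{S,1-s}\|Q^y)\le2^{|S|}I_y(\sigma_S;\Pi).
\end{equation}
For $S=\varnothing$ the left side is zero. Define
\[
\iota_l(y):=I_y(\sigma_l;\Pi\mid\sigma_1,\dots,\sigma_{l-1})\in[0,1].
\]
The chain rule gives $\sum_l\iota_l(y)=I_y(\sigma;\Pi)$. Because the bits of $\sigma$ are independent, conditioning on more of the other bits can only increase the information about $\sigma_l$. Hence
\begin{equation}\label{eq:shear}
I_y(\sigma_S;\Pi)\le\sum_{l\in S}\iota_l(y).
\end{equation}

\emph{Step 4: Averaging over the signals.}
Let $\Delta_i$ be the probability that node $i$ is not ordinary. On that event, bound $h^2$ in~\eqref{eq:ghost} by one. Otherwise use~\eqref{eq:two} and~\eqref{eq:shear}. Inserting the density of $(S,Y,\tau)$, we get
\begin{align*}
\E h^2(P_{\xi,i},P_0)&\le\Delta_i+2^K\,\E\Big[\ind_{\rm ord}(S,X)\sum_{l\in S}\iota_l(Y)\Big]\\
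&=\Delta_i+2^K\,\E_0\Big[\sum_{l=1}^nd_l(Y_\tau)\,\iota_l(Y)\Big].
\end{align*}
Here $\E_0$ refers to $Y\sim U^{2n}$ and an independent uniform $\tau$, so that $Y_\tau\sim U^n$. We have $d_l\iota_l\le D\iota_l+d_l\ind\{d_l>D\}$. By Lemma~\ref{lem:deg}, the last expectation is therefore at most $D\,(\E_0I_Y(\sigma;\Pi)+n/m)$.

Let $I_i$ be the mutual information between the data of node $i$ and $\Pi$ when all statistics are null. For $Y\sim U^{2n}$,
\[
\E_0I_Y(\sigma;\Pi)=I(\sigma;\Pi\mid Y)\le I(\sigma,Y;\Pi)=I(Y_\sigma;\Pi)=I_i .
\]
Under the all-null law the nodes are independent. So $\sum_iI_i$ is at most the information between all the data and $\Pi$, which is at most $B\ln2+\ln(m+1)$. Summing over the nodes and using $\ln(m+1)+1\le3L$, we obtain
\[
\sum_i\E h^2(P_{\xi,i},P_0)\le\Delta+2^KD\,(B+3L).
\]
Finally, $8\cdot2^KD=16e\,(2KL)^{K-1}q\le44\,(2KL)^{K-1}q$. Substituting into~\eqref{eq:red} proves~\eqref{eq:conv}. \hfill$\square$

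\begin{thebibliography}{99}

\bibitem{bh} Y.~Benjamini and Y.~Hochberg, ``Controlling the false discovery rate: A practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist. Soc. B}, vol.~57, 1995.

\bibitem{caisun} T.~T. Cai and W.~Sun, ``Simultaneous testing of grouped hypotheses: Finding needles in multiple haystacks,'' \emph{J. Amer. Statist. Assoc.}, vol.~104, 2009.

\bibitem{chi} Z.~Chi, ``On the performance of FDR control: Constraints and a partial solution,'' \emph{Ann. Statist.}, vol.~35, 2007.

\bibitem{scan} S.~Chen, A.~Ying, and E.~Arias-Castro, ``A scan procedure for multiple testing,'' arXiv:1808.00631, 2018.

\bibitem{bonus} C.-Y. Yang, L.~Lei, N.~Ho, and W.~Fithian, ``BONuS: Multiple multivariate testing with a data-adaptive test statistic,'' arXiv preprint, 2021.

\bibitem{ermis} E.~B. Ermis and V.~Saligrama, ``Distributed detection in sensor networks with limited range multimodal sensors,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.

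\bibitem{ray} P.~Ray and P.~K. Varshney, ``False discovery rate based sensor decision rules for the network-wide distributed detection problem,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~47, 2011.

\bibitem{qute} A.~Ramdas, J.~Chen, M.~Wainwright, and M.~Jordan, ``QuTE: Decentralized multiple testing on sensor networks with false discovery rate control,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{saf} M.~Pournaderi and Y.~Xiang, ``Sample-and-forward: Communication-efficient control of the false discovery rate in networks,'' arXiv:2210.02555, 2022.

\bibitem{px} M.~Pournaderi and Y.~Xiang, ``On large-scale multiple testing over networks: An asymptotic approach,'' arXiv:2211.16059, 2022.

\bibitem{p26} M.~Pournaderi, ``Finite-sample FDR control for greedy aggregation over networks,'' arXiv:2609.14170, 2026.

\bibitem{su} W.~Su, J.~Qian, and L.~Liu, ``Communication-efficient false discovery rate control via knockoff aggregation,'' arXiv:1506.05446, 2015.

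\bibitem{amiraz} C.~Amiraz, R.~Krauthgamer, and B.~Nadler, ``Distributed sparse normal means estimation with sublinear communication,'' arXiv:2102.03060, 2021.

\bibitem{shamir} O.~Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NeurIPS}, 2014.

\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016.

\bibitem{lovett} S.~Lovett and J.~Zhang, ``Streaming lower bounds and asymmetric set-disjointness,'' arXiv:2301.05658, 2023.

\bibitem{garg} S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770, 2026.

\bibitem{jayram} T.~S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{Proc. APPROX-RANDOM}, 2009.

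\bibitem{sz} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Proc. COLT}, 2020.

\bibitem{shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory A}, vol.~43, 1986.

\bibitem{jor} S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski, ``Upper tails for subgraph counts in random graphs,'' \emph{Israel J. Math.}, vol.~142, 2004.

\bibitem{dj} D.~Donoho and J.~Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol.~32, 2004.

\bibitem{scott} C.~D. Scott and R.~D. Nowak, ``Learning minimum volume sets,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.

\bibitem{ihw} N.~Ignatiadis and W.~Huber, ``Covariate powered cross-weighted multiple testing,'' \emph{J. Roy. Statist. Soc. B}, vol.~83, 2021.

\bibitem{xu} Z.~Xu and A.~Ramdas, ``More powerful multiple testing under dependence via randomization,'' arXiv preprint, 2023.

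\bibitem{acy} E.~Arias-Castro and A.~Ying, ``Detection of sparse mixtures: Higher criticism and scan statistic,'' arXiv:1802.08715, 2018.

\end{thebibliography}

\end{document}
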